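# On the Accuracy Cost of Associative Fixed-Point and Floating-Point Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compiler can reorder products freely only if the multiplier is both commutative and associative. Faithfully rounded truncated multipliers can be made commutative at little cost. We determine how much accuracy associativity costs, allowing the multiplier to be any function whose result has the format of its operands. In binary floating point with unbounded exponent, the least worst-case error of an associative multiplier tends to exactly 5/2 ulp as the precision grows, and faithful rounding is impossible at precisions of 8 bits or more. An associative multiplier approximating the upper half of an unsigned $n$-bit product loses $n/2+O(1)$ bits at best. For the upper half of a two's complement product, the least loss of a commutative and associative multiplier is only $\Theta(\sqrt{n\log n})$ bits. It returns to $n/2+O(1)$ if the multiplier must also be monotone. All upper bounds come from explicit constructions.

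## 1. Introduction

Multipliers usually return fewer bits than the exact product contains, and a relaxed rounding requirement lets the designer choose which bits to return. Drane, Coward, Temel and Leslie-Hurd [1] point out that this choice must respect the algebraic laws on which software relies. They show that a truncated Booth multiplier can be both faithfully rounded and commutative, and they name monotonicity as another property that applications may assume.

Commutativity allows two operands to be swapped. To rebalance a product tree, vectorize a loop or distribute a product over threads without changing the answer, a compiler also needs associativity. The standard rounding modes are not associative, but each is only one of a very large number of accurate multiplication tables. It is therefore natural to ask whether another choice of rounding recovers associativity, and how much error must be allowed before one does.

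We answer this question with no assumption on the architecture. The answer depends strongly on the number format. Section 2 fixes the definitions and reviews earlier work. Section 3 gives the constructions and proves the lower bounds. Section 4 compares the formats and evaluates the bounds at common bitwidths.

Our contributions are:

- for binary floating point with unbounded exponent, a commutative, associative and monotone multiplier with error below 5/2 ulp, and a proof that 5/2 is asymptotically optimal among all associative multipliers;
- a proof that faithful rounding excludes associativity at floating-point precisions $p\ge8$ and unsigned widths $n\ge6$;
- bounds, matching to within four bits, showing that associativity costs half the bits of an unsigned multiplier;
- bounds of matching order $\sqrt{n\log n}$ on the bits lost by a commutative and associative signed multiplier, and a proof that monotonicity raises the loss to $n/2+O(1)$.

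## 2. Background

### 2.1 Formats and Rounding Error

A *multiplier* on a format $F$ is any map $*:F\times F\to F$. It is *faithful* if $x*y$ is always $xy$ rounded either down or up to $F$. It is *monotone* if it is nondecreasing in each operand when both are nonnegative.

The fixed-point multipliers of [1] return the upper $n$ bits of the product of two $n$-bit integers. Put $N=2^n$ and divide all values by $N$. The target is then the real product $xy$, and the unsigned and signed formats are
$$U_n=\{i/N:0\le i<N\},\qquad S_n=\{i/N:-N/2\le i<N/2\}.$$
The *error*, in units in the last place (ulp), is $E=N\max|x*y-xy|$. We say that the multiplier *loses* $\log_2E$ bits. A faithful multiplier has $E<1$.

Let $F_p$ be the positive binary floating-point numbers of precision $p$, with unbounded exponent. Signs and zero can be added by the usual rules. Put $M=2^{p-1}$ and let $u=1/M$ be the spacing in $[1,2)$, which is twice the unit roundoff. With $\operatorname{ulp}(t)=2^{\lfloor\log_2t\rfloor}u$, the error of a product is $|x*y-xy|/\operatorname{ulp}(xy)$.

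A multiplier on $F_p$ is *locally associative* if $(x*y)*z=x*(y*z)$ whenever $x,y,z,x*y$ and $y*z$ lie in $[1/2,4]$. Our floating-point lower bounds use only this property, so they do not depend on overflow or underflow.

### 2.2 Algebraic Laws in Rounded Arithmetic

The failure of associativity under conventional rounding is classical [2]. Commutativity of truncated multipliers is treated in [1], and monotonicity of multi-term adders in [3]. The closest general impossibility result that we know is due to Glebsky, Gordon and Henson [4], who prove that finite rings cannot approximate the real field arbitrarily well. Their theorem is qualitative and involves both operations. It does not restrict multiplication alone, which is associative in a logarithmic number system [5].

Logarithmic systems obtain associativity by changing the format. Reproducible summation also does so, using a wider accumulator with separate bins [6]. Within the floating-point format, Mitchell's approximate multiplication [7] is associative, but its relative error reaches $1/9$ however large the precision. We know of no earlier determination of the best accuracy of an associative multiplier on a standard format.

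Our constructions use logarithms as in [5], together with a round-trip condition of the kind studied by Matula [8]. The signed construction also borrows the idea of discarding low bins between which no carries have passed [6].

## 3. Methodology

All our constructions rest on one elementary observation. Auxiliary notation is local to each subsection.

**Lemma 1.** *Let $(A,+)$ be a commutative semigroup, and let $L:F\to A$ and $\psi:A\to F$ satisfy $L(\psi(a))=a$. Then $x*y=\psi(L(x)+L(y))$ is commutative and associative. Every evaluation order of a product of two or more factors $x_i$ returns $\psi(\sum L(x_i))$.*

*Proof.* We have $L(x*y)=L(x)+L(y)$. Apply induction on the evaluation tree. ∎

The condition forces $\psi$ to be injective, so the format must have room for every element of $A$ near its intended value. The lower bounds show that a shortage of room constrains every multiplier in the classes considered, whether or not it has this form.

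### 3.1 Unsigned Fixed-Point Multipliers

**Theorem 2.** *Let $n\ge6$. Every associative multiplier on $U_n$ has $E>2^{n/2-3}$. There is a commutative, associative and monotone multiplier on $U_n$ with $E\le\frac32\,2^{n/2}$.*

*Proof.* For the lower bound we may replace $E$ by $\max(E,1)$. Put $\varepsilon=E/N$. We may assume $\varepsilon\le1/24$, since otherwise the bound already holds. Choose $g\in U_n\cap[1-3\varepsilon,1-2\varepsilon]$ and let $x_k$ be its $k$th power under $*$.

The powers of an element of a finite semigroup are distinct until they enter a cycle, and that cycle is a group. Since $x_{k+1}\le gx_k+\varepsilon$, we have $\limsup x_k\le1/2$. The identity $\iota$ of the cycle is therefore at most $1/2$. Every $z$ in the cycle satisfies $z=\iota*z\le z/2+\varepsilon$, so $z\le2\varepsilon$. Hence a value above $2\varepsilon$ occurs at most once among the powers.

Let $m$ be the first index with $x_m\le8\varepsilon$. Then $m\ge2$ and $x_m>8\varepsilon g-\varepsilon\ge6\varepsilon$. Induction also gives $x_j\ge1-4j\varepsilon$. For $1\le j\le1/(8\varepsilon)$ it follows that
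$$2\varepsilon<x_m*x_j=x_{m+j}\le9\varepsilon .$$
Together with $x_m$, these are more than $N/(8E)$ distinct numbers. The interval contains at most $7E+1\le8E$ elements of $U_n$. Thus $E^2>N/64$.

For the construction put $\delta=N^{-1/2}$, and let $K$ be the largest integer with $e^{-K\delta}\ge\delta$. Take $A=\{0,\dots,K,\infty\}$, where sums above $K$ become $\infty$. Let $L(x)$ be the integer nearest to $-\ln x/\delta$, replaced by $\infty$ if it exceeds $K$ or if $x=0$.

For $1\le k\le K$, the interval $(e^{-(k+1/2)\delta},e^{-(k-1/2)\delta})$ is longer than $\delta e^{-k\delta}\ge1/N$. Choose $\psi(k)\in U_n$ inside it, and put $\psi(0)=1-1/N$ and $\psi(\infty)=0$. Lemma 1 applies. Both maps reverse order, so the multiplier is monotone.

If $x*y\ne0$, its logarithm is within $3\delta/2$ of $\ln xy$. Both numbers are at most 1, so they differ by at most $3\delta/2$. If $x*y=0$, then $xy<\delta e^\delta\le3\delta/2$. ∎

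### 3.2 Signed Fixed-Point Multipliers

The preceding lower bound needs an operand close to 1. In $S_n$, each further factor at least halves the exact product, so less relative precision is needed as a product grows longer. This can be exploited without breaking associativity.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all large $n$, the least error $E$ of a commutative and associative multiplier on $S_n$ satisfies*
$$c\sqrt{n\log_2n}\ \le\ \log_2E\ \le\ 2\sqrt{n\log_2n}+O(\log n).$$

We prove the upper bound here and the lower bound in Section 3.3.

*Proof of the upper bound.* We split logarithms into blocks, add them without carries, and discard low blocks as the product shrinks. Put
$$b=\lceil\sqrt{n\log_2n}\rceil,\qquad r=\lceil n/b\rceil,\qquad m=n-b-\lceil r\log_2n\rceil-4 .$$
For large $n$ we have $m\ge2$ and $2^b\ge2n$. Consider the vectors $d\in\mathbb Z^r$ with $d_1\ge2^b$ and $0\le d_i\le d_1$. They are closed under addition. Define the *level* and the *logarithm* of $d$ by
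$$j(d)=2^{-b}d_1,\qquad \ell(d)=\sum_{i=1}^r2^{-ib}d_i .$$
A vector with a sign has *value* $\pm2^{-\ell(d)}\in[-1/2,1/2]$.

If $j(d)\ge m$, the truncation $\tau(d)$ is an absorbing element of value zero. Otherwise $\tau$ clears every $d_i$ with $(i-1)b\ge m-j(d)$, which never includes $d_1$. Levels increase under addition, so
$$\tau(\tau(d)+d')=\tau(d+d').$$
The signed truncated vectors and the absorbing element therefore form a commutative semigroup $A$. Its operation multiplies the signs, adds the vectors and truncates.

If $i_0$ is the first cleared index, truncation changes $\ell$ by at most $2d_12^{-i_0b}\le2n2^{j-m}$. Since $\ell\ge j$, it changes the value by at most $2n2^{-m}$. This bound also holds when $j\ge m$.

We next count the elements of $A$ whose values lie in an interval of length $2^{-m}$. Fix the sign and $q=\lfloor j\rfloor$, in at most $2n$ ways. Then $q\le\ell<q+2$, so $\ell$ is confined to an interval of length $6\cdot2^{q-m}$. It is also a multiple of $2^{q-m-b}$, which leaves at most $7\cdot2^b$ possibilities.

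Given $\ell$, choose $d_r,\dots,d_2$ in turn. Each is determined modulo $2^b$ and is less than $n2^b$, so it has at most $n$ choices. Then $d_1$ is determined. The count is at most $14\cdot2^bn^r+1\le2^{n-m}$.

The multiplier is built as follows.

1. Divide $[-1/2,1/2]$ into $2^m$ equal cells, each containing $2^{n-m}$ elements of $S_n$.
2. Let $\psi$ send the elements of $A$ to distinct elements of $S_n$, each in the cell containing its value. The count shows that there is room.
3. On the image of $\psi$, let $L=\psi^{-1}$.
4. For any other $x\ne0$, round $-\log_2|x|$ down to $rb$ fractional bits. Let $d_1$ hold the integer part and the first $b$ fractional bits, and let $d_2,\dots,d_r$ hold the remaining blocks. Take $L(x)=\tau(d)$ with the sign of $x$. If $0$ is outside the image of $\psi$, send it to the absorbing element.
5. Apply Lemma 1.

The value of $L(x)$ is within $3n2^{-m}$ of $x$, and all magnitudes are at most $1/2$. The absolute error of a product is thus at most $(3n+2n+1)2^{-m}$. Hence $\log_2E\le n-m+\log_2(6n)$, as required. ∎

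This saving is incompatible with monotonicity.

**Theorem 4.** *Let $n\ge11$. Every associative and monotone multiplier on $S_n$ has $E\ge2^{n/2}/40$. There is a commutative one with $E\le\frac32\,2^{n/2}$.*

*Proof.* For the upper bound, apply the construction of Theorem 2 to magnitudes. For the lower bound we may assume $E\ge1$ and $\varepsilon=E/N\le1/100$. Choose $w\in S_n$ with $48\varepsilon<w\le49\varepsilon$.

Suppose that $w*x=w*x'$, where $x,x'\in[1/4,1/2)$ and $x'\ge x+24\varepsilon$. For $y\in S_n\cap[1/8,3/8]$,
$$0\le x*(y+1/N)\le xy+2\varepsilon\le x'*y .$$
Monotonicity and associativity give
$$w*(x*(y+1/N))\le w*(x'*y)=w*(x*y).$$
Stepping through the values of $y$ gives $w*(x*\frac38)\le w*(x*\frac18)$. Each side is within $3\varepsilon/2$ of its exact value. So $wx/4\le3\varepsilon$, contrary to $w>48\varepsilon$.

The map $x\mapsto w*x$ is therefore at most $25E$-to-one on the $N/4$ operands in $[1/4,1/2)$. Its image lies in an interval of length $w/4+2\varepsilon\le15\varepsilon$, and so has at most $16E$ elements. Thus $N/4\le400E^2$. ∎

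### 3.3 The Signed Lower Bound

The construction loses $b$ bits through the size of a block and about $\log_2n$ bits for each unpropagated carry. We show that every commutative and associative multiplier faces the same trade-off. The proof accounts for entropy scale by scale, an approach familiar from work on entropy growth under convolution [9]. We use the chain rule, data processing and Pinsker's inequality [10], with information measured in bits.

Fix such a multiplier on $S_n$ with error at most $E$, where $E\ge1$. Put $\varepsilon=E/N$ and $\lambda=\log_2(35nE)$. It suffices to prove $\lambda=\Omega(\sqrt{n\log n})$.

**Words and classes.** A *letter* is a real number $t\in(0,1]$. It stands for $2^{-1-t/n}$ rounded down to $S_n$. For a nonempty word $w$, write $|w|$ for its length, $\Sigma w$ for the sum of its letters and $[w]$ for its product under $*$. All factors are at most $1/2$, so induction gives
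$$\big|[w]-2^{-|w|-\Sigma w/n}\big|\le3\varepsilon. \tag{1}$$

Partition $(0,1]$ into *$w$-classes* according to the value of $[wt]$. If $v$ is a prefix of $w$, commutativity shows that the $v$-classes refine the $w$-classes. For $|w|<n$, the exact value of $wt$ has slope at least $2^{-|w|-2}(\ln2)/n$ in magnitude as a function of $t$. It also lies in $[0,2^{-|w|-1}]$. By (1), the $w$-classes satisfy
$$\text{diameter}\le2^{|w|-n+\lambda},\qquad\text{number}\le2^{n-|w|+\lambda}. \tag{2}$$

A *$w$-pair* $(T,T')$ consists of a uniform letter $T$ and a fresh uniform sample $T'$ from its $w$-class. Define
$$\kappa_\eta(x)=\min(1,|x|/\eta),\qquad \beta_w(\eta)=\mathbb E\,\kappa_\eta(T-T').$$
The function $\beta_w$ decreases continuously and strictly from 1 to 0. Define the *scale* $\rho(w)$ by $\beta_w(\rho(w))=1/2$.

We have $\beta_w(\eta)\le\text{diameter}/\eta$. Since $1-\kappa_\eta$ has integral $\eta$, we also have $1-\beta_w(\eta)\le\eta\cdot\text{number}$. Therefore
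$$\big|\log_2\rho(w)-(|w|-n)\big|\le\lambda+1\qquad(|w|<n). \tag{3}$$

For a class $D$, let $f_D\in L^2(\mathbb R)$ be the convolution of $\eta^{-1/2}\mathbf 1_{[0,\eta]}$ with the uniform distribution on $D$. For independent uniform $T,T'\in D$,
$$\langle f_D,f_D(\cdot-\Delta)\rangle=1-\mathbb E\,\kappa_\eta(T-T'+\Delta). \tag{4}$$
In particular $1-\beta_w(\eta)=\mathbb E\|f_D\|^2$, where $D$ is the $w$-class of a uniform letter. By convexity, merging classes cannot increase this quantity. Hence extending a word cannot decrease its scale.

**The information bound.** Fix $1\le k<n$. Let $X=(X_1,\dots,X_k)$ and $Y$ consist of independent uniform letters, and put $V=\sum X_i+Y$ and $Z=[XY]$. Let $C_w$ list the $w$-classes of the $X_i$.

Replacing one letter at a time, and using commutativity, shows that $C_w$ determines $[wX]$. Let $D_w$ be the $wX$-class of $Y$. It is determined by $C_w$ and $Z$, since $[wXY]=[w]*Z$. Given $(C_w,D_w)$, the $k+1$ letters are independent and uniform on their classes. For a nonempty prefix $v$ of $w$, define
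$$G_k(v,w)=I(C_v;V\mid C_w,D_w).$$

**Lemma 5.** *If each of the nonempty words $w_0,w_1,\dots,w_r$ is a prefix of the next, then $\sum_iG_k(w_{i-1},w_i)\le\lambda$.*

*Proof.* Each $C_{w_i}$ is a function of $C_{w_{i-1}}$. The chain rule and data processing give
$$\sum_iG_k(w_{i-1},w_i)\le\sum_iI(C_{w_{i-1}};Z,V\mid C_{w_i})\le I(X;Z,V)\le I(X;V)+H(Z\mid V).$$
The sum $V$ lies in $[0,k+1]$ and is uniform on a unit interval given $X$. So $I(X;V)\le\log_2(k+1)$. By (1), $H(Z\mid V)\le\log_2(6E+1)$. These bounds sum to at most $\lambda$. ∎

The quantity $G_k(v,w)$ is the relative entropy between two laws of $(C_w,D_w,C_v,V)$. The first, $P$, is the true law. Under the second, $Q$, the variables $C_v$ and $V$ are independent given $(C_w,D_w)$.

To distinguish the two, draw $\widetilde X_i$ uniformly from the classes listed in $C_v$, draw $Y'$ uniformly from $D_w$, and form $W=V-\sum\widetilde X_i-Y'$. Under either law,
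$$W=\sum_{i=1}^k(X_i-\widetilde X_i)+(Y-Y'). \tag{5}$$
The $(X_i,\widetilde X_i)$ are independent $v$-pairs under $P$ and independent $w$-pairs under $Q$. In both cases, given $C_w$, the pair $(Y,Y')$ is a $wX$-pair independent of them.

Call $w$ *stable* if $\rho(wt)\le16\rho(w)$ for every letter $t$. Put $\gamma=2^{-23}$. The next two lemmas show that information is spent both when the scale jumps and when it stays level.

**Lemma 6.** *If $v$ is a nonempty prefix of a stable word $w$ and $\beta_v(\rho(w))\le\gamma$, then $G_1(v,w)\ge\gamma^2$.*

*Proof.* Put $\rho=\rho(w)$, $\eta=16\rho$ and $f=f_{D_w}$. Condition on $C_w$. Stability gives $\mathbb E\|f\|^2\ge1/2$. By (4),
$$\Phi(\Delta):=\mathbb E\big[\kappa_\eta(Y-Y'+\Delta)-\kappa_\eta(Y-Y')\big]=\tfrac12\mathbb E\|f-f(\cdot-\Delta)\|^2 .$$
Subadditivity of $\kappa_\eta$ gives $\Phi(\Delta)\le\kappa_\rho(\Delta)$.

Suppose $|\Delta|\ge\rho/4=\eta/64$, and let $\bar f$ be the average of $f(\cdot-i\Delta)$ over $0\le i<256$. Convolution with a probability measure does not increase the norm, so
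$$\|\bar f\|^2\le\frac1{256}\sum_{|i|<64}\Big(1-\frac{|i|}{64}\Big)=\frac14 .$$
Also $\|f-\bar f\|\le128\|f-f(\cdot-\Delta)\|$. Hence $128\sqrt{2\Phi(\Delta)}\ge1/\sqrt2-1/2$, which gives $\Phi(\Delta)\ge2^{-20}$.

Now take $\Delta=X_1-\widetilde X_1$ and remove the conditioning. Under $Q$ we have $\mathbb E\kappa_\rho(\Delta)=1/2$, so $|\Delta|\ge\rho/4$ with probability at least $1/4$. Under $P$ we have $\mathbb E\kappa_\rho(\Delta)\le\gamma$. Therefore
$$\mathbb E_Q\kappa_\eta(W)-\mathbb E_P\kappa_\eta(W)\ge2^{-22}-\gamma=\gamma .$$
The total variation distance is at least $\gamma$, and Pinsker's inequality completes the proof. ∎

**Lemma 7.** *Let $v$ be a nonempty prefix of $w$ with $|v|+3\lambda\le|w|<n$, and define $\eta$ by $\beta_w(\eta)=\gamma$. If $\beta_{wx}(\eta)\le1/2$ for every word $x$ of length $k$, then $G_k(v,w)\ge\frac14\log_2k-O(1)$, with an absolute implied constant.*

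*Proof.* Since $\eta\ge\rho(w)$, (2) and (3) show that every $v$-class has diameter at most $2^{1-\lambda}\eta\le\eta/k$. The hypothesis gives $|Y-Y'|\le\eta$ with probability at least $1/2$. By (5), the event $B=\{|W|\le2\eta\}$ has $P(B)\ge1/2$.

Under $Q$, the events $|X_i-\widetilde X_i|\ge\gamma\eta/2$ are independent, each with probability at least $\gamma/2$. By Chebyshev's inequality, at least $\gamma k/4$ of them occur, except with probability $O(1/k)$. Condition on the unordered pairs $\{X_i,\widetilde X_i\}$ and on $Y,Y'$. The signs of the differences are then independent and fair.

Erdős's Littlewood–Offord inequality [11] states that at most $\binom q{\lfloor q/2\rfloor}$ of the $2^q$ signed sums of $q$ reals of magnitude at least $a$ lie in an open interval of length $2a$. Covering an interval of length $4\eta$ by $O(1/\gamma)$ such intervals gives $Q(B)=O(k^{-1/2})$. The relative entropy is at least $P(B)\log_2(1/Q(B))-1$. ∎

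*Proof of the lower bound in Theorem 3.* Put $k=\lfloor n^{1/4}\rfloor$. Start with a one-letter word and apply the following rules, stopping as soon as the length is at least $n$. For the current word $w$, define $\eta_w$ by $\beta_w(\eta_w)=\gamma$.

1. If $w$ is not stable, append a letter that multiplies its scale by more than 16.
2. If $w$ is stable and some word $x$ of length $k$ has $\beta_{wx}(\eta_w)>1/2$, append $x$.
3. Otherwise append any $\lceil3\lambda\rceil$ letters.

Scales never decrease. By (3), rule 1 is used at most $n/4+O(\lambda)$ times.

Suppose rule 2 is used at $v$, and $w$ is the next stable word reached. Then $\rho(w)>\eta_v$, so Lemma 6 applies to $(v,w)$. By Lemma 5 for $G_1$, rule 2 is used $O(\lambda)$ times.

Lemma 7 applies to any two successive words at which rule 3 is used. By Lemma 5 for $G_k$, that rule is used at most $1+O(\lambda/\log n)$ times for large $n$.

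Adding the lengths gives
$$n\le n/4+O(n^{1/4}\lambda)+O(\lambda^2/\log n).$$
Thus $\lambda=\Omega(\sqrt{n\log n})$. ∎

### 3.4 Floating-Point Multipliers

In floating point, the density of representable numbers on a logarithmic scale varies only by a factor of two. The cost of associativity is then bounded, and we can find its exact limit.

**Theorem 8.**

*(a) For $p\ge4$ there is a commutative, associative and monotone multiplier on $F_p$ with error below $5/2$ ulp and $|\ln(x*y)-\ln(xy)|<3\cdot2^{-p}$.*

*(b) For $p\ge8$, no locally associative multiplier on $F_p$ is faithful.*

*(c) As $p\to\infty$, every locally associative multiplier on $F_p$ has worst-case error at least $5/2-o(1)$ ulp and worst-case relative error at least $(3-o(1))2^{-p}$.*

Parts (b) and (c) assume neither commutativity, monotonicity nor invariance under scaling by two. Part (c) is proved in Section 3.5.

*Proof of (a).* Put $K=\lceil M\ln2\rceil$ and $\delta=(\ln2)/K$, so that $1/(M+1.45)<\delta<u$. The multiplier has two steps.

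1. For each operand compute $L(x)$, the integer nearest to $K\log_2x$. There are no ties, since $x$ is rational.
2. Return $\psi(L(x)+L(y))$, where $\psi(k)$ is $2^{k/K}=e^{k\delta}$ rounded to nearest.

By scaling, it suffices to check $L(\psi(k))=k$ for $0\le k<K$. The case $k=0$ is immediate. The bounds on $\delta$ give $\psi(1)=1+u$ and $L(1+u)=1$. For $k\ge2$, both $e^{k\delta}$ and $\psi(k)$ exceed $1+3u/2$. Their logarithms therefore differ by at most $(u/2)/(1+3u/2)<\delta/2$. Lemma 1 applies, and both maps preserve order.

Each of the three roundings changes a logarithm by less than $\delta/2<2^{-p}$, which gives the logarithmic bound. For the ulp bound, scale so that $1\le xy<2$, and put $w=e^{(L(x)+L(y))\delta}$. We have $|\ln w-\ln xy|<\delta$. Since $w$, $1$ and $2$ are all integer powers of $e^\delta$, it follows that $1\le w\le2$. Thus $|w-xy|<2u$, and the final rounding adds at most $u/2$. ∎

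*Proof of (b).* Suppose such a multiplier exists, with $M\ge128$. Multiplication by $7/8$ sends the nine operands $5/4-8u,\dots,5/4$ into the eight numbers $35/32-7u,\dots,35/32$. Two of these operands, $y'<y$, therefore satisfy $\frac78*y'=\frac78*y$. Write $y=1+bu$, so that $M/6<b\le M/4$.

Put $x_0=7/8$ and $x_{i+1}=(1+u)*x_i$. By faithfulness, each step advances by one or two floating-point numbers. By local associativity and induction, $x_i*y'=x_i*y$ while $x_i<2$. So of any two consecutive numbers in $[1,2)$, at least one satisfies $x*y'=x*y$.

Since $6b>M$, there is an integer $a_0\in[M/2,M/2+5]$ with $a_0b\bmod M<b$. For either $a\in\{a_0,a_0+1\}$, the residue $r=ab\bmod M$ satisfies $r<2b\le a$. Put $x=1+au$. Then $xy<2$, and for some integer $q$,
$$xy=(q+r/M)u\ge qu,\qquad xy'\le xy-xu\le(q-1)u .$$
Both $qu$ and $(q-1)u$ are representable. Faithfulness forces $x*y'<x*y$ for two consecutive values of $x$, a contradiction. ∎

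**Exact scaling.** The multiplier in (a) need not satisfy $1*x=x$. A variant makes multiplication by every power of two exact. Its error remains below $5/2$ ulp provided the ulp is taken at $\max(xy,x*y)$.

Keep $\delta$, put $L(x)=\lfloor\ln x/\delta+3/4\rfloor$, and let $\psi(k)$ be the least element of $L^{-1}(k)$. These sets are nonempty: $L(1-u/2)=L(1)=0$, $L(1+u)=1$, and the logarithmic gaps in $[1+u,2]$ are at most $((M+1)(M+2))^{-1/2}<\delta$. In particular, $\psi$ never returns a power of two. Define $x*y=xy$ if either operand is a power of two, and use Lemma 1 otherwise.

Associativity follows from Lemma 1 if no operand is a power of two, and from scale invariance otherwise. For monotonicity, it remains to compare $y<1<y'$ when none of $x,y,y'$ is a power of two. In that case
$$x*y\le\psi(L(x))\le x<\psi(L(x)+1)\le x*y' .$$
Finally, when neither operand is a power of two, the result is the upward rounding of a number $w$ with $-3\delta/4\le\ln xy-\ln w<5\delta/4$. With $U=\operatorname{ulp}(\max(xy,x*y))$, this gives $xy-x*y<\frac54\delta xy<\frac52U$ and $x*y-xy<U+\frac34\delta w<\frac52U$.

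### 3.5 The Floating-Point Lower Bound

The construction makes three rounding errors, one for each operand and one for the result. The next lemma shows that every locally associative multiplier contains three such errors, and that they cannot be made to cancel. Asymptotic notation refers to $p\to\infty$.

**Lemma 9.** *Fix $s,t>1$ with $t$ irrational and $\sigma=st<2$. Suppose that for infinitely many $p$ there is a locally associative multiplier for which $|\ln(x*y)-\ln xy|$ is at most $4u$ on $[1/2,4]^2$, and at most $(R+o(1))u$ when $x=2s+o(1)$ and $y=t/2+o(1)$. Then*
$$2R\ge1+\frac1s+\frac1\sigma .$$

*Proof.* **Step 1: powers stay near a geometric progression.** Put $g=1+20u$ and $T(x)=g*x$. On $[1/2,4]$, the map $T$ increases logarithms by between $15u$ and $24u$. Let $x_k=T^{k-1}(g)$, and let $x_K$ be the last term before the sequence exceeds 4. Local associativity gives, by induction,
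$$x_k*y=T^k(y) \tag{6}$$
whenever $k\le K$ and $y,\dots,T^{k-1}(y)\in[1/2,4]$. In particular $x_k*x_l=x_{k+l}$ for $k+l\le K$.

Put $\delta=(\ln x_K)/K\in[15u,24u]$ and $d_k=\ln x_k-k\delta$. Then $d_K=0$ and $|d_{k+l}-d_k-d_l|\le4u$. We use a finite form of Hyers's doubling argument [12]. Let $d=\max|d_k|$. Since $|d_k+d_{K-k}|\le4u$, some $k\le K/2$ has $|d_k|\ge d-4u$. Then $d\ge|d_{2k}|\ge2d-12u$, so $d\le12u$.

For $y=t/2+o(1)$, all the products $x_k*y$ with $k\le K$ are below 4. Hence (6) holds for every $k\le K$, and
$$\ln T^k(y)=\ln y+k\delta+O(u). \tag{7}$$

**Step 2: many operands merge into one orbit.** Fix $\theta\in(1,\sigma)$ and put $H=\lfloor M^{3/4}\rfloor$. Consider the operands $y$ with $|\ln y-\ln(t/2)|\le H\delta$. There are $(2+o(1))H\delta t/u$ of them.

Let $m(y)$ be the first index with $T^{m(y)}(y)\ge\theta$, and call this point the *exit* of $y$. By (7), $\ln y+m(y)\delta=\ln\theta+O(u)$. Thus $m(y)$ lies in an interval $\mathcal M$ of $2H+O(1)$ integers.

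Each orbit visits $(\ln\theta)/\delta+O(1)$ points of $[1,\theta)$, and orbits with different exits are disjoint there. That interval contains at most $(\theta-1)/u+1$ representable numbers. The number of exits is therefore at most $(1+o(1))\delta(\theta-1)/(u\ln\theta)$. Some exit $z$ is shared by a set $\mathcal Y$ of operands with
$$\frac{|\mathcal Y|}{|\mathcal M|}\ge\frac{t\ln\theta}{\theta-1}-o(1). \tag{8}$$

Let $\mathcal K$ be an interval of $H$ integers with $k\delta=\ln(2s)+o(1)$, and put $\mathcal J=\mathcal K-\mathcal M$. Every $j\in\mathcal J$ has $j\delta=\ln(\sigma/\theta)+o(1)>0$. For $k\in\mathcal K$, $y\in\mathcal Y$ and $j\in\mathcal J$, define $a,b,c$ by
$$x_k=e^{k\delta+ua(k)},\qquad y=\theta e^{-m(y)\delta+ub(y)},\qquad T^j(z)=\theta e^{j\delta+uc(j)} .$$
All three functions are $O(1)$ by Step 1. By (6), $x_k*y=T^{k-m(y)}(z)$. The error hypothesis becomes
$$|c(k-m(y))-a(k)-b(y)|\le R+o(1). \tag{9}$$

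**Step 3: the deviations have pseudorandom phases.** The numbers $x_k$, $T^j(z)$ and $y$ are multiples of $2u$, $u$ and $u/2$ respectively. Expanding the exponentials gives, modulo 1 and up to $o(1)$,
$$sa(k)\equiv-\frac{e^{k\delta}}{2u},\qquad \sigma c(j)\equiv-\frac{\theta e^{j\delta}}{u},\qquad tb(y)\equiv\varphi(m(y)), \tag{10}$$
where $\varphi(m)=-2\theta e^{-m\delta}/u$.

Write $\mathbf e(x)=e^{2\pi ix}$. Van der Corput's estimate [13, Theorem 2.2] states that if $|f''|\asymp\Lambda$ on an interval of length $O(H)$, then the sum of $\mathbf e(f(k))$ over its integers is $O(H\Lambda^{1/2}+\Lambda^{-1/2})$. The three phases in (10) have second derivatives of order $u$. So for every fixed integer $q\ne0$, uniformly in real $\alpha$, each of the sums
$$\sum_{k\in\mathcal K}\mathbf e(qsa(k)+\alpha k),\quad \sum_{j\in\mathcal J}\mathbf e(q\sigma c(j)+\alpha j),\quad \sum_{m\in\mathcal M}\mathbf e(q\varphi(m)+\alpha m) \tag{11}$$
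is $o(H)$.

For $m\in\mathcal M$, let $\nu_m$ be the distribution of $c(k-m)-a(k)$ for uniform $k\in\mathcal K$. These distributions belong to the weakly compact space $\mathcal P$ of probability measures on a fixed compact interval. Put $\hat\nu(\xi)=\int\mathbf e(\xi x)\,d\nu(x)$. Then
$$\hat\nu_m(\xi)=\frac1H\int_0^1C_\xi(\alpha)\overline{A_\xi(\alpha)}\,\mathbf e(\alpha m)\,d\alpha, \tag{12}$$
where $A_\xi(\alpha)=\sum_{\mathcal K}\mathbf e(\xi a(k)+\alpha k)$ and $C_\xi(\alpha)=\sum_{\mathcal J}\mathbf e(\xi c(j)+\alpha j)$. For real $\xi$, both have $L^2$ norm $O(\sqrt H)$.

Pass to a subsequence on which the law of $(\nu_m,\varphi(m))$, for uniform $m\in\mathcal M$, converges to a law $\Pi$ on $\mathcal P\times\mathbb R/\mathbb Z$. This limit has two properties.

First, $\Pi$-almost surely, $\hat\nu$ vanishes at every nonzero point of $s\mathbb Z\cup\sigma\mathbb Z$. At such a point $\xi$, (11) makes either $A_\xi$ or $C_\xi$ uniformly $o(H)$. Bessel's inequality applied to (12) then gives $\sum_m|\hat\nu_m(\xi)|^2=o(H)$.

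Second, under $\Pi$ the phase $\varphi$ is uniform and independent of $\nu$. By (12) and Cauchy–Schwarz, any fixed finite product $\prod_i\hat\nu_m(\xi_i)$ has the form $\int\mathbf e(\alpha m)\,d\mu(\alpha)$, where $\mu$ has total variation $O(1)$. By (11), its average against $\mathbf e(q\varphi(m))$ tends to zero for $q\ne0$. By the Stone–Weierstrass theorem, these products span a dense subspace of the continuous functions on $\mathcal P$. This proves the second property.

**Step 4: the limiting distributions are wide.** Let $\nu$ have the zeros just described, and let its support have diameter $D$. After centring the support, $\hat\nu$ is an entire function with $\hat\nu(0)=1$ and $|\hat\nu(\xi)|\le e^{\pi D|\operatorname{Im}\xi|}$. The two families of zeros are disjoint because $\sigma/s=t$ is irrational. Jensen's formula on the circle of radius $r$ gives
$$\int_0^r\frac{2\lfloor x/s\rfloor+2\lfloor x/\sigma\rfloor}{x}\,dx\le2Dr .$$
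Letting $r\to\infty$, we obtain
$$D\ge1/s+1/\sigma. \tag{13}$$

**Step 5: counting the operands.** Fix $R'>R$ and define
$$I(\nu)=\{b:\operatorname{supp}\nu\subseteq[b-R',b+R']\},\qquad \chi(\nu,\varphi)=\#\{b\in I(\nu):tb\equiv\varphi \bmod 1\}.$$
The function $\chi$ is bounded. It is upper semicontinuous, because both conditions on $b$ are preserved under limits and the counted points are at least $1/t$ apart.

By (9) and (10), each $b(y)$ with $y\in\mathcal Y$ is within $o(1)$ of a point counted by $\chi(\nu_{m(y)},\varphi(m(y)))$. Different operands with the same $m(y)$ give different points, since their values of $b$ differ by at least $1/t-o(1)$. Hence $|\mathcal Y|\le\sum_m\chi(\nu_m,\varphi(m))$.

The average of $\chi(\nu,\varphi)$ over uniform $\varphi$ is $t$ times the length of $I(\nu)$. Combining (8), weak convergence, independence and (13) gives
$$\frac{t\ln\theta}{\theta-1}\le\int\chi\,d\Pi\le t\max\Big(0,\,2R'-\frac1s-\frac1\sigma\Big).$$
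Let $R'\downarrow R$ and $\theta\downarrow1$. ∎

*Proof of Theorem 8(c).* Suppose the error is at most a fixed $E<5/2$ ulp for infinitely many $p$. Products near $\sigma\in(1,2)$ have ulp $u$, so Lemma 9 applies with $R=E/\sigma$. It gives $E\ge(\sigma+t+1)/2$. Taking $t<\sigma<2$ both close to 2, with $t$ irrational, is a contradiction.

Similarly, a relative error of at most $r2^{-p}$ with $r<3$ permits $R=r/2$. Taking $s$ and $t$ close to 1 contradicts the lemma. ∎

The products that give this contradiction lie in the interior of $[1,2]$. The bound is therefore unchanged if the ulp is taken at $\max(xy,x*y)$, and the variant with exact scaling is asymptotically optimal under that convention.

## 4. Results

### 4.1 Comparison of Formats

Table 1 collects the asymptotic bounds. In every row, the bound is attained by a commutative multiplier.

**Table 1.** Least worst-case error in ulp, as the width grows.

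| Format | Required laws | Least error |
|---|---|---|
| Unsigned, $U_n$ | associative | $\Theta(2^{n/2})$ |
| Signed, $S_n$ | associative, monotone | $\Theta(2^{n/2})$ |
| Signed, $S_n$ | associative, commutative | $2^{\Theta(\sqrt{n\log n})}$ |
| Floating point, $F_p$ | associative | $5/2+o(1)$ |

In [1], a few compensation bits restore commutativity while the result remains faithful. No compensation circuit of any size can also restore associativity. Theorem 2 shows this for unsigned widths $n\ge6$, and Theorem 3 shows it for all sufficiently large signed widths.

### 4.2 Common Bitwidths

Table 2 evaluates Theorem 2.

**Table 2.** Error of associative unsigned multipliers, in ulp.

| $n$ | Every design exceeds | The construction is within |
|---|---|---|
| 16 | 32 | 384 |
| 24 | 512 | 6144 |
| 32 | 8192 | 98304 |
| 64 | $2^{29}$ | $3\cdot2^{31}$ |

Theorem 8(b) covers bfloat16, binary16, binary32, binary64 and binary128. None of these formats has a faithful associative multiplier. Each has a multiplier with error below $5/2$ ulp on normal operands and results, for which all evaluation orders that stay in the normal range give identical bits.

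For long floating-point products, the cost in the error bound is small. By Lemma 1, the multiplier of Theorem 8(a) computes a product of $m$ factors with logarithmic error below $(m+1)2^{-p}$. The usual first-order bound for round to nearest is $(m-1)2^{-p}$.

## 5. Conclusion

We have measured the accuracy that a multiplier must give up to become associative. In floating point with unbounded exponent, the limiting cost is exactly $5/2$ ulp, and rounding through a suitable logarithmic grid attains it. In unsigned fixed point, the cost is half the word. In signed fixed point, carry-free logarithms reduce the loss to order $\sqrt{n\log n}$ bits. This order is optimal for commutative multipliers and is unattainable by monotone ones.

Several questions remain. The lower bound of Theorem 3 uses commutativity, and its constant is not sharp. Theorem 8(c) gives no rate of convergence, so the exact optimum for a particular floating-point format is open. Finally, we have studied accuracy only. The constructions evaluate logarithms and exponentials, and their area, delay and power have not been assessed.
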